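# Truthful Budget Sharing Cannot Adapt: An Impossibility Theorem for Multi-Analyst Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Statistical agencies tune a differentially private release to the queries its users say they need. Because the release is shared, an analyst can gain by omitting queries that someone else will pay for. We ask whether a mechanism can adapt to the analysts' workloads while making honest reporting a dominant strategy.

We show that such a mechanism can promise an analyst almost nothing beyond what is possible without reading the reports. On a domain of size $n$, take any truthful mechanism for at least $2\log_2 n+3$ analysts that guarantees finite error for the histogram. Then a single workload agnostic mechanism, with the same privacy, matches its worst-case guarantee on every workload up to a factor of 2 and an arbitrarily small additive term. With $(\log n)^{\omega(1)}$ analysts the factor is $1+o(1)$. The result covers randomized and data-dependent mechanisms, and logarithmically many analysts are necessary for it. In particular, truthful mechanisms can be exponentially worse, in the number of analysts, than splitting the budget.

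## 1 Introduction

Organizations such as the U.S. Census Bureau publish one set of statistics for many stakeholders. Under differential privacy (DP) [6], the stakeholders draw on a common privacy budget. Mechanisms that optimize for a given workload [15, 16] can be far more accurate than generic ones, so the curator has good reason to ask each stakeholder what she needs.

Pujol, Wu, Fain and Machanavajjhala [19] formalized this setting and proposed three desiderata. Joining should not hurt an analyst (the Sharing Incentive), it should not hurt the others (Non-Interference), and the release should respond to the workloads (Adaptivity). Adaptivity excludes *workload agnostic* mechanisms such as the Identity Mechanism, which always publishes a noisy histogram. Their Waterfilling Mechanism satisfies all three.

### 1.1 The truthful data release problem

These guarantees assume that the submitted workloads are the real ones. The resource allocation work behind the Sharing Incentive [9] also requires that nobody gain by lying. A curator has some evident ways to ensure this: (a) ignore the reports, (b) let one random analyst choose the release, or (c) hold votes between fixed pairs of releases.

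None of these looks able to protect an analyst with an unusual query. However, they need not exhaust the truthful mechanisms, and the classical characterizations in social choice do not apply here (Section 7). A curator might, for instance, deter lying by adding carefully directed noise.

### 1.2 Contributions

We ask: *how much can a single release adapt to its users if they must have no reason to lie?*

- We prove that the guarantees of a truthful mechanism are matched within a factor $1+1/L$ by a workload agnostic one, once there are more than $(\lceil\log_2 d\rceil+1)^L$ analysts. Here $d$ is the dimension of the space of workloads (Theorem 1). We assume no efficiency, symmetry or continuity.
- We deduce that the Identity Mechanism has asymptotically the best worst-case guarantee of any truthful Matrix Mechanism. For arbitrary $\epsilon$-DP mechanisms with $k$ analysts, truthfulness forces squared error $\Omega(\min\{n,2^k\}/\epsilon^2)$ on a single counting query. Splitting the budget gives $2k^2/\epsilon^2$ (Section 5).
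- We give a truthful mechanism showing that $\Omega(\log d)$ analysts are needed for any constant factor. We also observe that the Partial Allocation mechanism [4] avoids the impossibility when analysts receive separate releases (Section 6).

## 2 Background

**Data Representation.** A database is a vector $\mathbf x\in\mathbb N^n$ of counts. Neighboring databases differ by adding or removing one record. A linear workload is a matrix $W$ with answers $W\mathbf x$.

**Differential Privacy.** A release is $\epsilon$-DP if the probability of every event changes by a factor of at most $e^\epsilon$ between neighbors. Section 6 uses $\rho$-zCDP [3]. Both notions are preserved by post-processing and by choosing among private releases independently of the data.

**Matrix Mechanisms** [15] publish $A\mathbf x$ plus Laplace noise, for a strategy matrix $A$. The expected squared error on $W$ is
$$\frac{2}{\epsilon^2}\|A\|_1^2\,\|WA^+\|_F^2,$$
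where $\|A\|_1$ is the largest $\ell_1$ norm of a column. The error is infinite if the rows of $A$ do not span those of $W$. The Gaussian version publishes $X^{1/2}\mathbf x+N(0,I)$ for some $X\succeq0$. It is $\rho$-zCDP exactly when all $X_{jj}\le2\rho$, and its error is $\operatorname{tr}(WX^+W^\top)$, with the same convention.

## 3 Problem Formulation

### 3.1 Setting

Workloads form a closed convex cone $K\subset\mathbb R^d$ with nonempty interior $\Omega$. Each of $k$ analysts reports a workload, and a mechanism $\mathcal M$ makes one release based on the profile $P\in K^k$ of reports. Budget shares are fixed and arbitrary.

Everyone sees the whole release. An analyst whose true workload is $v$ has error $\operatorname{Err}(v;P)\in[0,\infty]$. We assume only that this is **additive and positively homogeneous in $v$**, and Borel measurable in $P$. There are three main instances.

1. *Matrix Mechanisms*, possibly with random strategies. Here $v=W^\top W$, the cone $K$ consists of the positive semidefinite matrices, and $d=n(n+1)/2$.
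2. *Arbitrary mechanisms yielding an estimate $\hat{\mathbf x}$*, such as synthetic data or a posterior mean. The cone is the same. The error is $\mathbb E\|W(\hat{\mathbf x}-\mathbf x)\|^2$, on a fixed database or under a common prior.
3. *Catalogs of $d$ arbitrary tasks*, such as marginals or quantiles. A workload is a vector of weights in $K=\mathbb R^d_{\ge0}$. Its error is the weighted sum of the tasks' expected losses, each of which may be maximized over databases.

When a release is chosen by lottery, the choice is published. Its error is then at most the average of the errors.

### 3.2 Desiderata

**Definition 1 (Truthfulness).** $\mathcal M$ is *truthful* if for every analyst $i$, all reports $P_{-i}$ of the others, and all $v,v'\in K$,
$$\operatorname{Err}(v;(v,P_{-i}))\le\operatorname{Err}(v;(v',P_{-i})).$$

**Example 1.** Ann and Ben share $\epsilon=1$ equally. Ann needs two overlapping counts, and Ben needs only the first. The simplified Waterfilling Mechanism of [19] spends $3/4$ on the first count and $1/4$ on the second, so Ann's error is $2(16/9+16)\approx35.6$. If she reports only the second count, each receives $1/2$ and her error falls to $16$. Ben's error rises from about $3.6$ to $8$.

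**Definition 2 (Guarantee).** The *guarantee* of $\mathcal M$ for workload $v$ is the largest error an honest analyst with that workload can receive:
$$\alpha(v)=\sup_{i,\,P_{-i}}\operatorname{Err}(v;(v,P_{-i})).$$

The Sharing Incentive is a bound on this quantity. With equal shares, it says that $\alpha(v)$ is at most the error of serving $v$ alone with budget $\epsilon/k$.

We call $\mathcal M$ *nondegenerate* if $\alpha(v)<\infty$ for some $v\in\Omega$. This only asks for some finite guarantee to an analyst who wants the histogram, or the whole catalog.

### 3.3 Problem Statement

**Problem 1.** Determine how much better the guarantees of a truthful mechanism can be than those of a mechanism that ignores the reports.

## 4 Truthfulness Rules Out Adaptivity

**Theorem 1.** *Let $d\ge3$ and $h=\lceil\log_2d\rceil$. Let $L\ge1$ be an integer, and let $\mathcal M$ be a truthful, nondegenerate mechanism for $k>(h+1)^L$ analysts. For every $\eta>0$ there is a lottery over finitely many fixed profiles such that*
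$$\mathbb E_P\operatorname{Err}(v;P)\le\Big(1+\frac1L\Big)\alpha(v)+\eta\|v\|\qquad\text{for every }v\in K.$$

Running $\mathcal M$ on a profile drawn from this lottery is workload agnostic and has the same privacy guarantee as $\mathcal M$. For all linear workloads on $n=256$ cells, the factor 2 applies from 18 analysts on. This is within the range of the experiments in [19]. For weighted marginals on $b\ge2$ attributes, it applies from $b+2$ analysts on.

The proof starts with every analyst reporting a sum of $d$ workloads. We split the sum into two halves, leave one analyst behind on one half, and move the rest to the other. After at most $h$ splits we reach a single workload. Each split can reduce the error by at most the influence of the analysts who move (Lemma 4). Those left behind earlier can only reduce this influence (Lemma 6). Without them, the influences telescope (Lemma 5) to at most the error of a lone dissenter, which the guarantee controls.

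### 4.1 Reduction to bounded symmetric rules

Choose $u_0\in\Omega$ with $\alpha(u_0)<\infty$, and a closed ball of radius $r_0$ around $u_0$ inside $K$. Fix the last analyst's report at $u_0$. If $v\in K$ and $\|v\|\le r_0$, then $u_0-v\in K$, so $\operatorname{Err}(v;P)\le\alpha(u_0)$. The error is therefore finite on $K$ and equals $v\cdot\sigma(P)$ for a vector $\sigma(P)$. It is nonnegative on the ball, so $\|\sigma(P)\|\le\alpha(u_0)/r_0$.

Now average $\sigma$ over all permutations of the other $k-1$ reports. This preserves truthfulness and does not increase the guarantee. Every new outcome is a convex combination of old ones.

A *rule for $q$ analysts* will mean a bounded, symmetric, truthful Borel map $\sigma:K^q\to\mathbb R^d$. Lemmas 1–7 concern an arbitrary rule. We write profiles as monomials. Thus in $\sigma(u^2vC)$, two analysts report $u$, one reports $v$, and $C$ lists the other reports. Derivatives of $\sigma$ are taken in the sense of distributions.

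### 4.2 Consequences of truthfulness

The first lemma is standard (see [8, 20]).

**Lemma 1 (Blocks).** *Fix the reports outside a block of analysts, and let $f(v)$ be the outcome when the whole block reports $v$. Then $v\cdot f(v)\le v\cdot\sigma(P)$, whatever the block reports in $P$. The function $\phi(v)=v\cdot f(v)$ is concave, Lipschitz and positively homogeneous, with supergradient $f(v)$. Along any segment $p(s)=u+s\xi$ in $K$,*
$$\frac{d}{ds}\phi(p(s))=\xi\cdot f(p(s))\ \text{ a.e.},\qquad p(s)\cdot\partial_s[f(p(s))]=0.\tag{1}$$

*Proof.* Change the block's reports to $v$ one at a time. By truthfulness, no change increases $v\cdot\sigma$. Hence $\phi(v)=\min_{v'}v\cdot f(v')$, which gives the properties of $\phi$ and the first identity. The product rule applied to $p\cdot f(p)$ gives the second. ∎

**Lemma 2 (Continuity).** *For each $r$ and almost every $(v_1,\dots,v_r)\in\Omega^r$, the rule is continuous at every profile whose reports lie in $\{v_1,\dots,v_r\}$.*

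*Proof.* There are finitely many patterns of reports. So it suffices to fix a partition into $r$ blocks and consider the profile $P$ in which block $j$ reports $v_j$. Write $F(v_1,\dots,v_r)=\sigma(P)=c$, and suppose $(v_1,\dots,v_r)$ is a Lebesgue point of $F$.

We first show that $F$ is continuous there. Let $f$ be $F$ as a function of its $j$th argument, with the others fixed anywhere. Lemma 1 gives
$$(u-u')\cdot(f(u)-c)\le(u-u')\cdot(f(u')-c).$$
Let $\|u-v_j\|\le\delta$ with $\delta$ small, and let $\theta$ be a unit vector in the direction of $f(u)-c$. For $u'$ within $\delta$ of $u-2\delta\theta$, the inequality gives $\|f(u)-c\|\le3\|f(u')-c\|$. Hence $\|f(u)-c\|$ is at most $3\cdot4^d$ times the average of $\|f-c\|$ on the ball of radius $4\delta$ around $v_j$.

Apply this in each argument. On the product of the $\delta$-balls, $\|F-c\|$ is then at most a constant times its average on the product of the $4\delta$-balls. That average tends to zero.

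Next we let the blocks disagree internally, one block at a time. Suppose $\sigma(P')\to c$ whenever $P'\to P$ with blocks $j,\dots,r$ unanimous. Take $P'$ at distance $\delta$ from $P$ with blocks $j+1,\dots,r$ unanimous. Let $f(v)$ be the outcome when block $j$ of $P'$ is changed to $v$.

Change its members to $v_j$ one at a time. Each had a report within $\delta$ of $v_j$, so truthfulness and boundedness give
$$v_j\cdot\sigma(P')\le v_j\cdot f(v_j)+O(\delta).$$
For a unit vector $\theta$, put $v'=v_j+\sqrt\delta\,\theta$. Lemma 1 gives
$$v'\cdot\sigma(P')\ge v'\cdot f(v')\ge v_j\cdot f(v_j)+\sqrt\delta\;\theta\cdot f(v').$$
Subtracting, $\theta\cdot\sigma(P')\ge\theta\cdot f(v')-O(\sqrt\delta)$. By hypothesis $f(v')\to c$. Since $\theta$ is arbitrary, $\sigma(P')\to c$. Induction on $j$ finishes the proof. ∎

**Lemma 3 (Mixed differences).** *Let $r$ disjoint blocks move along segments $p_1(t_1),\dots,p_r(t_r)$ in $\Omega$, for $t\in[0,1]^r$, with all other reports fixed. Suppose these $r$ vectors form a basis of the same subspace $S$ for every $t\in(0,1)^r$. Suppose also that $\sigma$ is continuous at the $2^r$ corner profiles. Then the alternating sum of $\sigma$ over the corners is orthogonal to $S$.*

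*Proof.* Let $F(t)$ be the outcome. By (1), $p_i(t_i)\cdot\partial_iF=0$. Differentiating in the other variables gives $p_i(t_i)\cdot\partial_1\cdots\partial_rF=0$ for each $i$. On the open cube, any fixed $y\in S$ is a combination of the $p_i(t_i)$ with smooth coefficients. Hence $\partial_1\cdots\partial_r(y\cdot F)=0$.

Test this against $\prod_i\chi(t_i)$, where $\chi$ is smooth and compactly supported in $(0,1)$, increases to 1 on $(0,\delta)$, equals 1 on $[\delta,1-\delta]$, and then decreases. Integrate by parts and let $\delta\to0$. ∎

### 4.3 Splitting a workload

Fix a list $C$ of reports that leaves $g=q-|C|\ge2$ analysts. Define
$$G_C(u,w)=\sigma(uw^{g-1}C)-\sigma(u^{g-1}wC),\qquad B_C(u,w)=u\cdot G_C(u,w).$$
Thus $B_C(u,w)$ is the harm to workload $u$ when $g-2$ analysts move from $u$ to $w$, while one analyst stays at each end. Lemma 1 gives $B_C\ge0$. We omit $C$ when it is empty.

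Below we repeatedly use the fact that a surjective linear map pulls null sets back to null sets.

**Lemma 4 (Splitting).** *For almost all $u,v,C$ with entries in $\Omega$, and $w=u+v$,*
$$w\cdot\sigma(w^gC)\le u\cdot\sigma(u^{g-1}vC)+v\cdot\sigma(v^{g-1}uC)+B_C(u,w)+B_C(v,w).$$

*Proof.* We suppress $C$ in profiles. Move $g-1$ analysts along $u+t_1v$ and one along $v+t_2u$. These vectors form a basis of $\operatorname{span}(u,v)$ when $t_1t_2<1$. Each corner uses at most two of $u,v,w$, so Lemma 2 applies to it. Lemma 3 gives
$$u\cdot\sigma(u^{g-1}v)=u\cdot[\sigma(u^{g-1}w)+\sigma(vw^{g-1})-\sigma(w^g)]=u\cdot T-B_C(u,w),$$
where
$$T=\sigma(uw^{g-1})+\sigma(vw^{g-1})-\sigma(w^g).$$
The same holds with $u$ and $v$ exchanged, and with the same $T$. Add the two identities. Finally, $w\cdot T\ge w\cdot\sigma(w^g)$ by truthfulness. ∎

**Lemma 5 (Triangles).** *Let $q\ge3$ and $d\ge3$. For almost all $u,w,z\in\Omega$,*
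$$u\cdot G(u,w)=u\cdot G(u,z)-u\cdot G(w,z).$$

*Proof.* We may assume that $u,w,z$ are linearly independent and satisfy Lemma 2. Introduce indeterminates $\mathsf u,\mathsf w,\mathsf z$, and extend $\sigma$ linearly from monomials to homogeneous polynomials of degree $q$.

Move three analysts along the sides $u\to w$, $w\to z$ and $z\to u$. In the basis $u,w,z$, their reports have determinant $\prod_i(1-t_i)+\prod_it_i$, which is positive on the open cube. By Lemma 3,
$$u\cdot\sigma\big((\mathsf u-\mathsf w)(\mathsf w-\mathsf z)(\mathsf z-\mathsf u)Q\big)=0\tag{2}$$
for every monomial $Q$ of degree $q-3$. By linearity, (2) holds for every homogeneous $Q$ of that degree.

The vector $G(u,w)+G(w,z)+G(z,u)$ is the value of $\sigma$ on
$$(\mathsf u\mathsf w^{q-1}-\mathsf u^{q-1}\mathsf w)+(\mathsf w\mathsf z^{q-1}-\mathsf w^{q-1}\mathsf z)+(\mathsf z\mathsf u^{q-1}-\mathsf z^{q-1}\mathsf u).$$
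This polynomial vanishes whenever two indeterminates are equal, so it is divisible by $(\mathsf u-\mathsf w)(\mathsf w-\mathsf z)(\mathsf z-\mathsf u)$. Apply (2) and use $G(z,u)=-G(u,z)$. ∎

**Lemma 6 (Bystanders).** *For almost all $u,w,C$ with entries in $\Omega$, we have $B_C(u,w)\le B(u,w)$.*

*Proof.* It suffices to remove one report at a time. We show that $B_{zC}(u,w)\le B_C(u,w)$ almost everywhere when $g=q-|C|\ge3$. For $g=3$ the left side is zero, so let $g\ge4$. Fix $u,w,C$ and put
$$F(p,z)=\sigma(p^{g-3}z\,uwC),\qquad \xi=w-u,\qquad p(s)=u+s\xi,$$
$$a_z(s)=\xi\cdot F(p(s),z),\qquad a(s)=\xi\cdot F(p(s),p(s)).$$
By (1),
$$B_{zC}(u,w)=\int_0^1(a_z(s)-a_z(1))\,ds,\qquad B_C(u,w)=\int_0^1(a(s)-a(1))\,ds.\tag{3}$$
We will show that $\partial_sa\le\partial_sa_z$ as distributions on $(0,1)\times\Omega$.

*Sliding the bystander.* Write $f(s,z)=F(p(s),z)$, $\mu=\xi\cdot\partial_sf$ and $D=\xi\cdot\nabla_z$. Lemma 1 gives $p\cdot\partial_sf=0$ and $f=\nabla_z(z\cdot f)$, where $z\cdot f$ is concave in $z$. Thus the Jacobian of $f$ in $z$ is symmetric, $z\cdot Df=0$, and $\xi\cdot Df\le0$. By the symmetry,
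$$(z-p)\cdot\nabla_z\mu=(z-p)\cdot D\partial_sf=\partial_s(z\cdot Df)-D(p\cdot\partial_sf)=0.\tag{4}$$
For $0<\tau\le1$ define
$$R_\tau(s,z)=\big(s,\ p(s)+\tau(z-p(s))\big).$$
This is a diffeomorphism of $(0,1)\times\Omega$ onto an open subset of itself. By (4), the derivative of $\mu\circ R_\tau$ in $\tau$ is zero. So $\mu\circ R_\tau=\mu$, and the chain rule gives
$$\partial_s[(\xi\cdot f)\circ R_\tau]=\mu+(1-\tau)(\xi\cdot Df)\circ R_\tau\le\mu.\tag{5}$$

*Taking the limit.* Let $\phi(p)=p\cdot F(p,p)$, and let $c$ be a limit point of $F(p,z')$ as $z'\to p$. Truthfulness for the analyst reporting $z'$ gives $p\cdot c\le\phi(p)$. Lemma 1 gives $v\cdot c\ge\phi(v)$ for all $v$. So $c$ is a supergradient of $\phi$ at $p$.

Consequently $(\xi\cdot f)\circ R_\tau\to a(s)$ as $\tau\to0$, at every $s$ where $\phi(p(s))$ is differentiable in $s$. Bounded convergence in (5) gives $\partial_sa\le\mu=\partial_sa_z$.

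For almost every $z$, the function $a-a_z$ therefore agrees almost everywhere with a nonincreasing function. By Lemma 2 it is continuous at $s=1$ for almost all $u,w,z,C$. Hence $a(s)-a_z(s)\ge a(1)-a_z(1)$ for almost every $s$, and (3) finishes the proof. ∎

**Lemma 7 (Tree inequality).** *Let $3\le d\le2^h$, and let $\sigma$ be a rule for $h+1$ analysts with guarantee $\beta$. For almost all $v_1,\dots,v_d\in\Omega$, with $m=\sum_av_a$,*
$$m\cdot\sigma(m^{h+1})\le\sum_a\beta(v_a)+\sum_av_a\cdot[\sigma(v_am^h)-\sigma(v_a^hm)].$$

*Proof.* Take a tree of depth at most $h$ with leaves $v_1,\dots,v_d$, in which every internal node has two children. Label each node by the sum of the leaves below it.

For a node $w$, let $C_w$ list the siblings of $w$ and of its ancestors. Its length is the depth of $w$. Put
$$E(w)=w\cdot\sigma(w^{h+1-|C_w|}C_w).$$
If $w$ has children $u,v$, then $u$, $v$ and the entries of $C_w$ are sums over disjoint sets of leaves. They therefore avoid the null sets of Lemmas 4 and 6 for almost every choice of leaves. Those lemmas give
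$$E(w)\le E(u)+E(v)+B(u,w)+B(v,w).$$

If $w$ is not the root, then $(u,w,m)$ and $(v,w,m)$ are also surjective linear functions of the leaves. Apply Lemma 5 to both and add:
$$B(u,w)+B(v,w)=B(u,m)+B(v,m)-B(w,m).$$
At the root this holds trivially, as $B(m,m)=0$.

So the value of $E(\cdot)+B(\cdot,m)$ at any internal node is at most the sum of its values at the children. Its value at the root is then at most its sum over the leaves. At a leaf, at least one analyst reports $v_a$, so $E(v_a)\le\beta(v_a)$. ∎

### 4.4 Proof of Theorem 1

Let $\sigma$ be the rule from Section 4.1, for $q=k-1\ge(h+1)^L$ analysts. Its guarantee $\alpha_0$ is at most $\alpha$. By Lemma 1 and boundedness, $\alpha_0$ is Lipschitz and positively homogeneous. Let $\mathcal R$ be the closed convex hull of the range of $\sigma$, which is compact. Put $\Phi(m)=\min_{c\in\mathcal R}m\cdot c$.

*Blocks of growing size.* Take $j\in\{1,h,\dots,h^{L-1}\}$. Form $h+1$ blocks of $j$ analysts, and fix any remaining reports at some $z\in\Omega$. By Lemma 1, this is a rule for $h+1$ analysts, with guarantee at most $\alpha_0$ and range in $\mathcal R$.

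By Fubini's theorem, for almost all $v_1,\dots,v_d$ the inequality of Lemma 7 holds for this rule for almost every $z$. Let $z\to m=\sum_av_a$ through such points, and apply Lemma 2 to the pairs $(v_a,m)$. Writing $b_a(j)=v_a\cdot\sigma(v_a^jm^{q-j})$, we obtain
$$\Phi(m)\le\sum_a\alpha_0(v_a)+\sum_a[b_a(j)-b_a(hj)].$$
Average over the $L$ values of $j$. The last sum telescopes, with $b_a(1)\le\alpha_0(v_a)$ and $b_a(h^L)\ge0$. For $\kappa=1+1/L$, this gives
$$\Phi\Big(\sum_av_a\Big)\le\kappa\sum_a\alpha_0(v_a).\tag{6}$$
Both sides are continuous, so (6) holds for all $v_1,\dots,v_d\in K$, including zero workloads.

*Any number of workloads.* Given a longer list, minimize $\sum_a\lambda_a\alpha_0(v_a)$ subject to $\lambda\ge0$ and $\sum_a\lambda_av_a=\sum_av_a$. This linear program has an optimal solution with at most $d$ nonzero entries. By homogeneity, (6) holds for every finite list.

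*One lottery for all workloads.* For any distribution $\pi$ on a finite set of workloads, (6) gives
$$\min_{c\in\mathcal R}\sum_v\pi_v\,[v\cdot c-\kappa\alpha_0(v)]\le0.$$
By the minimax theorem, a single $c\in\mathcal R$ satisfies $v\cdot c\le\kappa\alpha_0(v)$ throughout that finite set. By compactness, a single $c$ does so throughout $K$. This $c$ lies within $\eta$ of a finite convex combination of outcomes of $\mathcal M$, which is the required lottery. ∎

**Large groups.** The theorem does not rely on one analyst being a tiny minority. Divide the analysts into $h+2$ nearly equal blocks. Each block acts as one truthful analyst, by the argument of Lemma 1. So the factor 2 also applies to the guarantee offered to $\lfloor k/(h+2)\rfloor$ analysts who all report the same workload.

## 5 Consequences for Private Query Answering

Let $H$ be the $N\times N$ Sylvester–Hadamard matrix, with rows $H_a\in\{\pm1\}^N$ and $H_1=\mathbf 1$. A mechanism that is truthful on all linear workloads remains truthful on any catalog of queries. It is therefore enough to prove lower bounds for catalogs.

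**Corollary 1 (Identity is asymptotically optimal).** *Let $n=N\ge4$ be a power of two, and let $k>(\log_2n+1)^L$. Every truthful, nondegenerate Laplace Matrix Mechanism for the catalog $H_1,\dots,H_n$ has guarantee at least*
$$\frac{L}{L+1}\cdot\frac{2n}{\epsilon^2}$$
*for some single query. The Identity Mechanism is truthful and gives each of these queries error $2n/\epsilon^2$.*

*Proof.* Only strategies of full column rank give finite error on the whole catalog. For such a strategy, the reconstructed data vector has covariance $\Sigma=2\epsilon^{-2}\|A\|_1^2(A^\top A)^{-1}$. Since
$$[(A^\top A)^{-1}]_{jj}\ge1/(A^\top A)_{jj}\ge1/\|A\|_1^2,$$
the average error over the rows of $H$ is $\operatorname{tr}\Sigma\ge2n/\epsilon^2$. This bound also holds for lotteries. Apply Theorem 1 and let $\eta\to0$. ∎

**Example 2.** Take ten analysts with equal shares, $n=256$ and $\epsilon=1$. An analyst can answer one Hadamard query with her own share at error $200$. Every truthful, nondegenerate Matrix Mechanism has guarantee at least $256$ for some such query. If it serves a lone query by the Laplace Mechanism, it therefore violates the Sharing Incentive.

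**Corollary 2 (All private mechanisms).** *Let $\epsilon\le1$, and let $N$ be a power of two with $4\le N\le\min\{n,2^{k-2}\}$. Consider the catalog of counting queries $Q_a=(\mathbf 1+H_a)/2$ on the first $N$ cells. Measure each query by the worst-case mean squared error of its best estimator from the release. Every truthful, nondegenerate $\epsilon$-DP mechanism has guarantee at least $N/(400\epsilon^2)$ for some single query.*

*Proof.* Suppose an $\epsilon$-DP release allows every $Q_a\mathbf x$ to be estimated with error at most $\gamma$. Then each $H_a\mathbf x=2Q_a\mathbf x-Q_1\mathbf x$ can be estimated with error at most $9\gamma$. By orthogonality, the first $N$ counts can be estimated with total error at most $9\gamma$.

Draw those counts independently and uniformly from $\{0,R\}$, where $R=\lfloor1/\epsilon\rfloor\ge1/(2\epsilon)$. By group privacy, the posterior odds for each count lie in $[1/e,e]$. Its posterior variance is thus at least $R^2e/(1+e)^2$. Hence $\gamma\ge N/(200\epsilon^2)$. Apply this to the lottery of Theorem 1 with $L=1$, and let $\eta\to0$. ∎

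Splitting the budget equally gives a counting query error $2k^2/\epsilon^2$. On domains of size at least $2^k$, truthfulness therefore costs a factor $\Omega(2^k/k^2)$.

## 6 Truthful Mechanisms That Do Adapt

### 6.1 Fewer analysts

**Theorem 2.** *Let $n\ge4$ be a power of two. There is a truthful, nondegenerate $\rho$-zCDP Gaussian Matrix Mechanism for the catalog $H_1,\dots,H_n$ whose guarantee for every single query is at most*
$$\frac{3(k+1)}{\ln n}\cdot\frac n{2\rho}.$$
*Every workload agnostic $\rho$-zCDP Gaussian Matrix Mechanism has error at least $n/(2\rho)$ on some query. Thus Theorem 1 fails for every constant factor when $k=o(\log d)$.*

*Proof.* The construction combines the logarithmic scoring rule [13] with a coordinatewise maximum. Discard zero reports and normalize the others to sum to 1. Put
$$p_a=\max\{1/n,\ \max_iv_{i,a}\},\qquad T=\sum_ap_a\in[1,k+1],\qquad \lambda=\frac{3n}{2\rho\ln n}.$$
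Measure each $H_a\mathbf x$ with independent Gaussian noise of variance $\lambda(T+\ln(1/p_a))$. As $H$ is invertible, this variance is the error of query $a$. It is bounded, so the mechanism is nondegenerate.

An analyst with normalized workload $v$ has error $\lambda\sum_a(p_a-v_a\ln p_a)$. Each term is convex in $p_a$ and minimized at $v_a$. She cannot lower $p_a$ below the floor set by $1/n$ and the other reports. Reporting honestly minimizes every term subject to that floor, so the mechanism is truthful. If she wants only query $a$, then $p_a=1$ and her error is at most $\lambda(k+1)$.

At most $T\sqrt n$ queries have $p_a>n^{-1/2}$. The privacy parameter is therefore
$$\frac1{2\lambda}\sum_a\frac1{T+\ln(1/p_a)}\le\frac1{2\lambda}\Big(\sqrt n+\frac{2n}{\ln n}\Big)\le\rho.$$

Finally, any fixed invertible strategy $X$ has average error $\operatorname{tr}X^{-1}\ge\sum_j1/X_{jj}\ge n/(2\rho)$. The same bound holds for lotteries. ∎

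### 6.2 Separate releases

Suppose analysts receive different releases and do not exchange them. Extra noise can then serve as a payment. The following is a direct application of the Partial Allocation mechanism of Cole, Gkatzelis and Goel [4]. It shows that the common release is essential in Theorem 1.

**Proposition 1.** *For nonzero linear workloads and shares $s_i\in(0,1)$ summing to 1, there is a truthful mechanism with separate releases that are jointly $\rho$-zCDP. No coalition $J$ can improve all its members' errors by a factor greater than $e$ using a Gaussian Matrix Mechanism with budget $\rho\sum_{i\in J}s_i$.*

*Proof.* The reciprocal of analyst $i$'s error is
$$U_i(X)=\inf\{\operatorname{tr}(YXY^\top):\operatorname{tr}(YW_i^\top)=1\},$$
which is concave, homogeneous and upper semicontinuous. Among strategies with budget $\rho$, let $X^*$ maximize $\sum_js_j\ln U_j$, and let $X^{-i}$ maximize the same sum without $i$. Put
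$$f_i=\prod_{j\ne i}\big(U_j(X^*)/U_j(X^{-i})\big)^{s_j/s_i}\le1.$$
Measure with $X^*$ once. Give analyst $i$ the result plus fresh noise $N(0,(1/f_i-1)I)$.

Her reciprocal error is $f_iU_i(X^*)$. Up to a term she cannot affect, $s_i$ times its logarithm is $\sum_js_j\ln U_j(X^*)$, evaluated with her true workload. Honest reporting maximizes this.

Optimality of $X^*$ gives $\sum_js_jU_j(X)/U_j(X^*)\le1$ for every feasible $X$. Taking $X=X^{-i}$ and using the AM–GM inequality gives $f_i\ge(1-s_i)^{(1-s_i)/s_i}\ge1/e$. Taking a coalition's strategy, scaled up to budget $\rho$, shows that some member does no better under the unscaled strategy than under $X^*$. ∎

## 7 Related Work

The multi-analyst problem is due to Pujol et al. [19]. Later work studies online queries [18] and separate privacy accounting for each analyst [21]. Single-workload optimization is well developed [15, 16]. We know of no earlier bound on the accuracy of a private release whose users may misreport their workloads.

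Our theorem also belongs to the study of strategyproof choice among lotteries. Gibbard decomposed such rules into one-agent choices and two-option votes, for ordinal reports [10] and for finite strategy spaces [11]. Hylland's random dictatorship theorem [14, 5] requires unanimity and unrestricted utilities. Zhou's theorem for public goods [22] uses a preference domain that includes quadratic utilities. Here preferences are linear and confined to a cone, reports range over a continuum, and a mechanism may waste budget freely.

The closest result is that of Barberà, Bogomolnaia and van der Stel [1], who show that twice continuously differentiable strategyproof rules decompose into one-agent rules. Differentiating one agent's incentive condition in another's report, as in Lemma 3, follows that approach. Smoothness is a real restriction: it excludes the maximum used in Theorem 2, as well as the median-type rules of [2, 17]. Filos-Ratsikas and Miltersen [8] study utilitarian welfare in cardinal voting and prove a constant-factor impossibility for all truthful rules. The symmetrization and block arguments appear in their work. Free riding on public goods is classical, and its standard remedy uses monetary transfers [12].

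## 8 Future Work

Theorem 1 concerns exact dominant strategies and worst-case reports by the other analysts. It does not rule out gains on typical profiles, or under approximate or Bayesian truthfulness. It also leaves open the best guarantee for a fixed small number of analysts. For two analysts, we do not know whether a truthful common release can give each a constant multiple of her optimal stand-alone error.

## 9 Conclusion

A curator who publishes one release cannot both make honesty a dominant strategy and use the reported workloads to substantially improve what each analyst is promised. With logarithmically many analysts, a mechanism that never reads the reports matches those promises within a factor of 2, and the factor tends to 1 as more analysts join. Stronger guarantees require trusted reports, a weaker incentive requirement, payments, or separate releases.
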